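# Bilevel Optimization with Many Nonconvex Lower-Level Tasks: Shattering of Stationarity Reformulations and a Replay Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for bilevel optimization with a nonconvex lower level often replace lower-level optimality by stationarity, and then certify a stationary point of the new problem. We show that this certificate can become uninformative when there are many lower-level tasks, as in meta learning. Take any $C^3$, weakly convex lower-level objective whose gradient is coercive and has discrete fibers, and form $K$ tasks by Gaussian linear perturbations. Fix any upper-level point $\bar x\in\mathbb R^d$ at which the lower level is nonconvex. For $K\gtrsim d^{3/2}\log(2d)$, with high probability the feasible set has an isolated piece within distance $\tilde O(d/K)$ of $\bar x$. Hence *every* continuous upper-level objective has a local solution there. The Moreau envelope penalty has such local minimizers too, once its parameter exceeds a threshold that depends on the distance but not on $K$. Neither phenomenon occurs for a convex lower level.

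We then give a local second-order method whose cost in queries is independent of the number of tasks and of the dimensions. Under a generalized-smoothness condition, derivative bounds near stationary points and a bound $\nu$ on the density of degenerate tasks, it makes a trimmed hypergradient at most $\epsilon+16\nu\tau$. Here $\tau$ measures how much a better training solution can hurt validation. We prove that a term of order $\nu\tau$ is unavoidable.

## 1. Introduction

We study the bilevel problem with $K$ lower-level tasks,

$$\min_{x\in\mathbb R^d,\ y_1,\dots,y_K\in\mathbb R^p}\ \frac1K\sum_{i=1}^K f_i(x,y_i)\quad\text{(UL)},\qquad \text{s.t. } y_i\in\arg\min_{y}g_i(x,y)\quad\text{(LL)},\tag{1}$$

where the lower-level (LL) functions $g_i$ may be nonconvex in $y$. We call $x$ the leader and $y_i$ the followers. In meta learning, $g_i$ is the training loss of task $i$, and the upper-level (UL) function $f_i$ is its validation loss. A single follower with a separable objective is another instance.

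At a nondegenerate local minimizer of $g(x,\cdot)$, the effect of the leader on one task is given by the hypergradient

$$\nabla_1f-\nabla^2_{12}g\,(\nabla^2_{22}g)^{-1}\nabla_2f.\tag{2}$$

Without convexity, local minimizers can degenerate and disappear as $x$ moves. A widely used way around this is the Moreau envelope reformulation (Gao et al., 2023; Liu et al., 2024). It is built on the gaps

$$P_i(x,y)=g_i(x,y)-\min_\theta\Big\{g_i(x,\theta)+\frac{\|\theta-y\|^2}{2\gamma}\Big\},\qquad P=\frac1K\sum_iP_i(x,y_i),\tag{3}$$

and on the penalty function

$$\Phi_c=\frac1K\sum_if_i(x,y_i)+cP.\tag{4}$$

Zhang, Huang and Huang (2025) extend this approach to generalized-smooth objectives with their PNGBiO method, and apply it to meta learning with nonconvex followers. Their guarantee is that $\|\nabla\Phi_c\|$ and $P$ become small, which they interpret as stationarity for (1).

We ask what such a guarantee says about $x$. For many diverse tasks, it can say almost nothing. A follower near a fold, where its local minimizer is about to vanish, forbids the leader to move in certain directions. With many tasks, every direction is forbidden by some follower, wherever the leader stands.

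*Table 1.* Guarantees for bilevel methods. **SC** and **NC** mean strongly convex and nonconvex.

| Method | LL | Folds allowed | Guarantee |
|---|---|---|---|
| Hao et al. (2024), Gong et al. (2024) | SC | No | Small hypergradient |
| Bolte et al. (2025) | NC | No | Stationarity along one branch |
| Jiang et al. (2025) | NC | Yes | Stationarity after Gaussian smoothing in $x$ |
| Liu et al. (2024), Zhang et al. (2025) | NC | Yes | Small $\lVert\nabla\Phi_c\rVert$ and $P$ (see Theorem 5.3) |
| Algorithm 2 | NC | Yes | Trimmed hypergradient at most $\epsilon+16\nu\tau$ |

Our contributions are the following.

1. **Shattering.** Under Assumption 5.1 and Gaussian task perturbations, *any* nonconvexity of the lower level creates isolated feasible pieces and spurious penalty minimizers for large $K$. Convex lower levels create neither (Theorems 5.2 and 5.3). The isolated pieces remain if the followers are required to be second-order stationary.
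2. **Return to the start.** For scalar followers, we study the PNGBiO follower update with exact proximal points and small steps, under one-sided conditions on the start and on $\nabla_2f_i$. On a bounded run, the gap can tend to zero only if the leader returns to within $O(1/K)$ of its initial point (Theorem 5.5).
3. **A method that does not jam.** We give a normalized hypergradient method that lets followers fall over folds and replays the leader's path on fresh tasks. Under Assumptions 5.6 and 5.7, it has polynomial, dimension-free complexity for infinitely many tasks. Its error floor is optimal up to a constant (Theorems 5.8 and 5.9).

## 2. Related Work

### 2.1. Generalized smoothness and many tasks

Generalized smoothness was introduced by Zhang et al. (2020) and extended by Chen et al. (2023). Hao et al. (2024) and Gong et al. (2024) allow it at the upper level, with a strongly convex lower level. Hu et al. (2023) obtain rates independent of the number of tasks, again for strongly convex followers. In that setting a sampled task can be solved from scratch. In ours the solution depends on the leader's history, which is why we replay it.

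### 2.2. Bilevel optimization with nonconvex lower level

Alcantara et al. (2026) obtain an $\tilde O(\epsilon^{-3})$ KKT complexity for a relaxed Moreau constraint, under a constraint qualification. Zhang et al. (2026) argue for second-order lower-level stationarity. Arbel and Mairal (2022) select critical points through the follower's dynamics. Bolte et al. (2025) exclude bifurcations by a Morse condition. The work closest to ours is Jiang et al. (2025), who show that bifurcations cannot be perturbed away, analyze folds, and optimize a smoothed objective by sampling in $x$.

Mirrlees (1999) showed that replacing a nonconvex follower by its first-order condition can change the solution. Jongen and Shikhman (2012) describe the generic feasible set for a scalar leader. Dempe and Dutta (2012) find artificial local solutions caused by multipliers. Beck et al. (2023) and Bolte et al. (2024) construct ill-behaved instances. Our negative result concerns typical instances: it holds for every nonconvex lower level in a broad class, and near every point where it is nonconvex. We do not know of an earlier result of this kind.

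Some of our ideas have classical sources. Populations of bistable units with random thresholds appear in the hysteresis model of Preisach (1935). Assumption 5.7 is a margin condition in the spirit of Mammen and Tsybakov (1999). Replay resembles the local simulation of distributed algorithms by Parnas and Ron (2007). The estimate for a normalized step is as in Cutkosky and Mehta (2020).

## Notation

We write $\nabla_1$ and $\nabla_2$ for gradients in $x$ and $y$, and $\|\cdot\|$ for the Euclidean or operator norm. For a lower-level function $g$, put

$$h=\nabla_2g,\qquad H=\nabla_{22}^2g,\qquad \lambda=\lambda_{\min}(H).$$

Task subscripts are added when needed. The closed ball of radius $r$ about $x$ is $\mathbb B(x,r)$.

## 3. Preliminaries

Let $g_i(x,\cdot)$ be $\kappa$-weakly convex and let $0<\gamma\le1/(2\kappa)$. The minimizer $\theta_i$ in (3) is then unique. By Danskin's theorem, $P_i$ is $C^1$ with

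$$\nabla P_i(x,y)=\nabla g_i(x,y)-\nabla g_i(x,\theta_i).\tag{5}$$

Moreover $P_i\ge0$, with equality exactly when $h_i=0$. The average $P$ is the gap used by Zhang et al. (2025) for $\frac1K\sum_ig_i$, with proximal parameter $K\gamma$. Their residual is $\|\nabla\Phi_c\|$.

We compare reformulations through their feasible sets:

$$\Sigma_\delta=\{(x,y):\|h_i(x,y_i)\|\le\delta\ \ \forall i\},\qquad \Sigma_{\min}=\{(x,y)\in\Sigma_0:H_i(x,y_i)\succ0\ \ \forall i\}.$$

The Moreau envelope reformulation has feasible set $\Sigma_0$. The set of second-order stationary configurations is closed and lies between $\Sigma_{\min}$ and $\Sigma_0$.

For the negative results, the tasks are random perturbations of one function $G$:

$$g_i(x,y)=G(x,y)-\langle A_ix+z_i,\,y\rangle.\tag{6}$$

Unless stated otherwise, $A_i\in\mathbb R^{p\times d}$ and $z_i\in\mathbb R^p$ have independent $N(0,s^2)$ entries, with any fixed $s>0$. Terms that depend only on $x$ affect neither $h_i$ nor $P_i$. Thus (6) includes the objectives $\ell(y)+\frac12\|y-A_ix-z_i\|^2$ of proximal meta learning and of denoising with a nonconvex regularizer.

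## 4. Replay Normalized Gradient Method

Let tasks $(f_\xi,g_\xi)$ be drawn from an arbitrary distribution, not necessarily of the form (6). Fix a step length $\alpha\le1/64$ and put $\mu=4\sqrt\alpha$. Each follower uses a standard descent routine on its training loss.

**Algorithm 1** $\mathrm{Solve}_\xi(x,y)$

1. If $\|h_\xi(x,y)\|>\alpha^2$, set $y\leftarrow y-h_\xi/(2+2\|h_\xi\|)$ and go to line 1.
2. If $\lambda_\xi(x,y)<-\alpha$, take a unit eigenvector $e$ for $\lambda_\xi$ with $\langle h_\xi,e\rangle\le0$, set $y\leftarrow y+\alpha e$ and go to line 1.
3. Return $y$.

A path $x^0,x^1,\dots$ of the leader defines a response for *every* task, sampled or not:

$$y_\xi^0=\mathrm{Solve}_\xi(x^0,y_{\rm init}),\qquad y_\xi^{t+1}=\mathrm{Solve}_\xi(x^{t+1},y_\xi^t).\tag{7}$$

Nearly degenerate followers are left out of the leader's direction. We use the trimmed hypergradient

$$D_\xi(x,y)=\begin{cases}\nabla_1f_\xi-\nabla^2_{12}g_\xi\,H_\xi^{-1}\nabla_2f_\xi,&\lambda_\xi(x,y)\ge\mu,\\0,&\text{otherwise.}\end{cases}\tag{8}$$

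**Algorithm 2** Replay normalized gradient method

**Input:** $x^0$, $y_{\rm init}$, step length $\alpha$, batch size $B$, horizon $T$.

For $t=0,\dots,T-1$:

1. Draw $B$ fresh independent tasks.
2. For each of them, compute $y_\xi^t$ by running (7) along the stored path $x^0,\dots,x^t$.
3. Let $\hat D_t$ be the batch average of $D_\xi(x^t,y^t_\xi)$.
4. Set $x^{t+1}=x^t-\alpha\hat D_t/\|\hat D_t\|$, or $x^{t+1}=x^t$ if $\hat D_t=0$.

**Output:** the path $x^0,\dots,x^t$ for a uniformly random $t<T$.

A new task adapts to the output through (7), which needs no validation data.

## 5. Theoretical Analysis

All proofs are in Appendix A.

### 5.1. Stationarity Reformulations

**Assumption 5.1.** The function $G$ is $C^3$, and:

- (a) $G(x,\cdot)$ is $\kappa$-weakly convex for every $x$;
- (b) $\langle\nabla_2G(x,y),y\rangle/\|y\|\to\infty$ as $\|y\|\to\infty$, uniformly for $x$ in bounded sets;
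- (c) for all $x$ and $w$, the solutions of $\nabla_2G(x,y)=w$ are isolated.

No global smoothness bound is imposed, so generalized-smooth functions are allowed. We assume nothing about the type of the singularities.

In the next two theorems, the constants $C,k>0$ depend only on $p,s,\gamma,\|\bar x\|$, the function $G(\bar x,\cdot)$ and a local bound on the derivative of $\nabla_2G$.

**Theorem 5.2 (Shattering).** *Let Assumption 5.1 hold, let $G(\bar x,\cdot)$ be nonconvex, and let $0<r\le k/\sqrt d$. With probability at least*

$$1-\exp\big(Cd\log(2d)-krK\big),\tag{9}$$

*the following holds. Every closed set $\Sigma$ with $\Sigma_{\min}\subseteq\Sigma\subseteq\Sigma_{r/2}$ has a nonempty, compact, relatively open subset on which $\|x-\bar x\|<r$. In particular, every continuous upper-level objective has a local minimizer over $\Sigma$ with $\|x-\bar x\|<r$.*

*If instead $G(x,\cdot)$ is convex for all $x$, then $\Sigma_0$ is the graph of a continuous map on $\mathbb R^d$.*

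**Theorem 5.3 (Spurious penalty minimizers).** *In the nonconvex case of Theorem 5.2, the following holds on the same event. Let $\Delta>0$, let the $f_i$ be any $C^1$ functions with $0\le f_i\le\Delta$ on $\mathbb B(\bar x,r)\times\mathbb R^p$, and let $c\ge C\Delta/r^3$. Then $\Phi_c$ has a local minimizer $(\hat x,\hat y)$ with*

$$\|\hat x-\bar x\|<r,\qquad\nabla\Phi_c(\hat x,\hat y)=0,\qquad P(\hat x,\hat y)\le\Delta/c.$$

*If instead $G(x,\cdot)$ is convex for all $x$ and $f_i(x,y)=F(x)$, then $\nabla\Phi_c=0$ implies $\nabla F(x)=0$.*

*Remark 5.4.* The threshold for $c$ does not depend on $K$. With $c$ of order $T^{1/4}$, Theorem 5.3 gives a point with zero residual and gap $O(T^{-1/4})$, as sought by Zhang et al. (2025). It lies within $O(T^{-1/12})+\tilde O(d/K)$ of the prescribed $\bar x$. This is so even when $f_i=F(x)$ and $\nabla F(\bar x)$ is large.

If $G$ does not depend on $x$, the constants are uniform over $\|\bar x\|\le1$. A union bound over an $r$-net then shows that, for large $K$, the local solutions of Theorem 5.2 are $O(d\log K/K)$-dense in the unit ball with high probability.

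We next show that the natural dynamics are caught by this obstruction. Let $p=1$ and $G=G(y)$. Call $y^\circ$ a *record fold* if there is $y^+>y^\circ$ such that

$$G'(y)\le G'(y^\circ)=G'(y^+)\quad\text{for all }y\le y^+.$$

Every nonconvex $G$ satisfying Assumption 5.1 has one. Consider the update

$$y_i^{t+1}=y_i^t-\beta_t\big(c_t^{-1}\nabla_2f_i+\nabla_2P_i\big)(x^{t+1},y_i^t).\tag{10}$$

This is the follower step of PNGBiO with the exact proximal point in place of the tracked one. The normalization is absorbed into $\beta_t$.

**Theorem 5.5 (Return to the start).** *Let $p=1$, and let $G=G(y)$ satisfy Assumption 5.1 and $|G''|\le L$, with a record fold $y^\circ$. Let the $z_i$ be Gaussian as in (6). Let the $A_i$ be i.i.d., independent of the $z_i$, with a density bounded below near $0$. For $i\le\lceil K/2\rceil$ and all $x$, suppose that $\nabla_2f_i(x,\cdot)$ is $L$-Lipschitz and $\nabla_2f_i(x,y^\circ)\ge0$.*

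*Fix $x^0$ and $R>0$. There is $k>0$, independent of $K$ and $r\in(0,1]$, such that the following holds with probability at least $1-9^de^{-krK}$.*

*Start each follower at a point at most $y^\circ$, and obtain $y_i^0$ by any number of gradient steps of size at most $1/L$ on $g_i(x^0,\cdot)$. Run (10) with any $c_t\ge1$, any $\beta_t\in[0,1/(2L)]$ and any sequence $x^t\in\mathbb B(x^0,R)$. Then, for every $t$,*

$$\|x^t-x^0\|\ge r\quad\Longrightarrow\quad P(x^t,y^t)\ge kr^3.$$

In particular, $P(x^t,y^t)\to0$ forces $\limsup_t\|x^t-x^0\|\le r$, whatever rule moves the leader. At a fixed confidence level one may take $r=O(1/K)$.

### 5.2. The Replay Method

We normalize the smoothness constants to one. All objects, including the choices in Algorithm 1, are taken to be measurable in $\xi$.

**Assumption 5.6.** For every $\xi$, the function $f_\xi\ge0$ is $C^2$, and $g_\xi$ is $C^3$ and bounded below in $y$. The generalized-smoothness bound $\|H_\xi\|\le1+\|h_\xi\|$ holds everywhere. Wherever $\|h_\xi\|\le1$, the first two derivatives of $h_\xi$ and of $f_\xi$ with respect to $(x,y)$ have norm at most $1$.

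**Assumption 5.7.** There is $\nu\ge1$ such that, for all $x$ and all $u\in(0,1]$,

$$\Pr_\xi\big[\exists y:\ \|h_\xi(x,y)\|\le u^2,\ |\lambda_\xi(x,y)|\le u\big]\le\nu u^2.$$

This is the natural scaling at a fold. For $g=y^3/6-wy$, the event forces $|w|\le\frac32u^2$, so a bounded density of $w$ suffices. The assumption allows some tasks to be at a fold at every $x$.

Define the *misalignment*

$$\tau=\sup\big\{f_\xi(x,y')-f_\xi(x,y):\ \|h_\xi(x,y)\|,\|h_\xi(x,y')\|\le2\alpha,\ \ g_\xi(x,y')\le g_\xi(x,y)\big\}.$$

It is zero if, among nearly stationary points, a training loss that is no larger never gives a larger validation loss. It is at most $2\sup|f_\xi-g_\xi|$.

Write $\bar D_t=\mathbb E_\xi D_\xi(x^t,y_\xi^t)$, where $\xi$ is a new task and the path is held fixed.

**Theorem 5.8.** *Let Assumptions 5.6 and 5.7 hold, with $\tau<\infty$. Let $\epsilon\in(0,1]$, and let $\Delta\ge1$ bound $\mathbb E_\xi f_\xi(x^0,y^0_\xi)$. Choose*

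$$\alpha=\Big(\frac{\epsilon}{69\nu}\Big)^2,\qquad T=\Big\lceil\frac{3\Delta}{\alpha\epsilon}\Big\rceil,\qquad B=\Big\lceil\frac{288\,\nu\log(1/\alpha)}{\epsilon^2}\Big\rceil.$$

*Then Algorithm 2 satisfies*

$$\frac1T\sum_{t<T}\mathbb E\|\bar D_t\|\le\epsilon+16\nu\tau.$$

*At every $t$, all tasks have $\|h_\xi(x^t,y^t_\xi)\|\le\alpha^2$, and all but an $\epsilon^2$ fraction have $H_\xi(x^t,y_\xi^t)\succeq\mu I$. The algorithm draws $\tilde O(\Delta\nu^3\epsilon^{-5})$ tasks and calls Algorithm 1 $\tilde O(\Delta^2\nu^5\epsilon^{-8})$ times. A call started at training suboptimality $\Gamma$ makes at most $1+8\Gamma/\alpha^4$ derivative queries.*

**Theorem 5.9 (The floor is necessary).** *There are absolute constants $C,k>0$ with the following property. For all $\nu\ge C$ and $0<\tau_0\le k/\nu$, some task distribution with $d=p=1$ satisfies Assumptions 5.6 and 5.7, has $\tau\le\tau_0$, and obeys*

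$$|\mathbb E_\xi D_\xi(x,y_\xi)|\ge k\nu\tau_0.$$

*This holds for every $\alpha\le1/(64\nu)$, every $x$, and every measurable choice of responses with $|h_\xi(x,y_\xi)|\le\alpha^2$ and $\lambda_\xi(x,y_\xi)\ge-\alpha$.*

*Remark 5.10.* Theorem 5.9 says that no better point exists, so it constrains every algorithm. We do not claim that the powers of $\epsilon$ in Theorem 5.8 are optimal. Unlike PNGBiO, Algorithm 2 uses Hessians and stores the leader's path. Its guarantee concerns locally optimal followers.

## 6. An Example

One instance shows both sides of the analysis. Let $p=1$, and in (6) take

$$G(y)=\tfrac14\big(\tfrac12y^2-2\cos y\big),\qquad f_i(x,y)=F(x)=\sqrt{1+\|x-x^*\|^2}.$$

Let $A_i$ be uniform on $\mathbb B(0,1/2)$ and let $z_i$ be standard Gaussian. The followers do not affect the upper-level loss, so the optimal leader is $x^*$.

Each point $2\pi/3+2\pi j$, $j\in\mathbb Z$, is a record fold. Theorem 5.5 therefore applies to any common starting point of the followers. With high probability, a run within $\mathbb B(x^0,R)$ whose gap tends to zero ends within $O(1/K)$ of $x^0$.

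Assumption 5.6 is immediate. Assumption 5.7 holds with an absolute constant $\nu$, by the calculation in the proof of Theorem 5.9 with Gaussian $z$. Also $\tau=0$ and $\bar D_t=\Pr[\lambda_\xi\ge\mu]\,\nabla F(x^t)$. For $\epsilon\le1/2$, Algorithm 2 thus returns a point with $\mathbb E\|\nabla F\|\le2\epsilon$.

## 7. Conclusion

For many randomly perturbed tasks, convexity of the lower level decides whether stationarity reformulations shatter. Faster convergence for these reformulations cannot by itself give an informative guarantee in this regime. Letting followers pass through folds gives one, up to a misalignment term that cannot be removed.

Our negative results require $K$ to be large compared with $d$, and their constants deteriorate as the tasks become alike. They do not cover a large shared network trained on a handful of tasks. Whether a single high-dimensional follower with interacting coordinates behaves in the same way is open.

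# A. Appendix

We begin with four classical facts and an elementary estimate. Here $\dim$ is topological dimension and $\mathcal H^j$ is Hausdorff measure.

**Lemma A.1.** *Let $p\ge2$.*

1. *(Federer, 1969, 3.4.3.) If $\varphi:\mathbb R^p\to\mathbb R^p$ is $C^2$ and $Z=\{\operatorname{rank}D\varphi\le p-2\}$, then $\mathcal H^{p-1}(\varphi(Z))=0$.*
2. *(Hurewicz and Wallman, 1941, Ch. VII.) If $\mathcal H^{p-1}(Y)=0$, then $\dim Y\le p-2$.*
3. *(Ibid., Ch. VI.) If a closed continuous map $X\to Y$ of separable metric spaces has finite fibers, then $\dim X\le\dim Y$.*
4. *(Ibid., Ch. IV.) A set of dimension at most $p-2$ does not disconnect $\mathbb R^p$.*

**Lemma A.2.** *Under Assumption 5.1, the following hold.*

1. *$P_i\le\gamma\|h_i\|^2$.*
2. *Suppose $\|H_i(x,\cdot)\|\le L$ on $\mathbb B(y,1)$ and $\|h_i(x,y)\|\ge m$, with $0<m\le1$. Then $P_i(x,y)\ge m^2/(2\Lambda)$, where $\Lambda=1+L+1/\gamma$.*
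3. *$P_i(x,y)\to\infty$ as $\|y\|\to\infty$, uniformly for bounded $x$.*

*Proof.* By weak convexity and $1/\gamma-\kappa\ge1/(2\gamma)$, the expression minimized in (3) is at least

$$g_i(x,y)+\langle h_i,\theta-y\rangle+\|\theta-y\|^2/(4\gamma).$$

Minimizing over $\theta$ gives part 1. For part 2, insert $\theta=y-(m/\Lambda)h_i/\|h_i\|$ in (3). For part 3, insert $\theta=y-y/\|y\|$ and integrate Assumption 5.1(b) along the segment from $\theta$ to $y$. ∎

## A.1. Stationarity Reformulations

The main geometric step shows that any nonconvexity produces a Lipschitz hypersurface of linear perturbations across which a local minimizer is lost.

**Lemma A.3 (A wall).** *Let Assumption 5.1 hold, let $G(\bar x,\cdot)$ be nonconvex, and put $\varphi=\nabla_2G(\bar x,\cdot)$. There are a compact set $N\subset\mathbb R^p$, a unit vector $e$, an $\ell$-Lipschitz function $\psi:\mathbb R^p\to\mathbb R$, constants $r_0,\delta_0\in(0,1]$ and $v_0>0$, and sets $W_r\subseteq W_{r_0}$ for $0<r\le r_0$, such that:*

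1. *$\psi(w+te)=\psi(w)+t$ for all $w,t$, and $\psi\circ\varphi\le0$ on $N$;*
2. *$W_r$ is bounded, has volume $v_0r$, and $\psi\ge-r$ on $W_r$;*
3. *$\|\varphi(y)-w\|\ge\delta_0$ for all $y\in\partial N$ and $w\in W_{r_0}$;*
4. *every regular value $w\in W_{r_0}$ of $\varphi$ equals $\varphi(y)$ for some $y\in N$ with $D\varphi(y)\succ0$.*

*Proof.* Write $H=D\varphi$ and $O_\pm=\{\pm\lambda_{\min}(H)>0\}$.

*Step 1: a boundary point of corank one.* The points where $H$ is nonsingular are dense. Otherwise $H$ would be singular on an open set. Near a point of maximal rank in that set, the constant rank theorem would give a curve inside a fiber of $\varphi$, contrary to Assumption 5.1(c).

The set $O_-$ is nonempty by nonconvexity. By Sard's theorem, $\varphi$ has a regular value $w$. The function $G(\bar x,y)-\langle w,y\rangle$ has a global minimizer by Assumption 5.1(b), and this minimizer lies in $O_+$.

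Let $Z=\{\operatorname{rank}H\le p-2\}$. This set is closed, and it is empty if $p=1$. The map $\varphi$ is proper, hence closed, and its fibers are finite. For $p\ge2$, parts 1–3 of Lemma A.1 give $\dim Z\le p-2$. By part 4, $\mathbb R^p\setminus Z$ is connected.

By density of the nonsingular points, the closures of $O_+$ and $O_-$ cover $\mathbb R^p\setminus Z$, and both meet it. Hence some $y_*\notin Z$ lies in both closures. Then $H(y_*)$ is positive semidefinite with a one-dimensional kernel. Let the unit vector $e$ span this kernel.

*Step 2: reduction to one variable.* Use orthonormal coordinates whose last vector is $e$. Near $y_*$, the leading $(p-1)\times(p-1)$ block of $H$ is positive definite. Thus

$$\Xi(y)=(\varphi_1(y),\dots,\varphi_{p-1}(y),y_p)$$

is a diffeomorphism from such a neighborhood of $y_*$ onto $U\times J$, with $U$ an open ball and $J$ an open interval. For $p=1$, $U$ is a point. In these coordinates,

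$$\varphi(\Xi^{-1}(u,t))=(u,m(u,t)).$$

The derivative $\partial_tm$ is the Schur complement of the leading block, so it has the sign of $\lambda_{\min}(H)$. It therefore takes both signs on $U\times J$.

Some $m(u_0,\cdot)$ is not monotone. Otherwise each $m(u,\cdot)$ would be strictly monotone, by Assumption 5.1(c). The sets of $u$ with increasing and with decreasing $m(u,\cdot)$ would then be nonempty open sets partitioning $U$.

Replacing $e$ by $-e$ if necessary, we obtain $t_1<t_2<t_3$ with

$$m(u_0,t_2)>\max\{m(u_0,t_1),m(u_0,t_3)\}.$$

*Step 3: the construction.* Put $M(u)=\max_{t\in[t_1,t_3]}m(u,t)$. Choose $\varrho>0$ and $r_0\in(0,1]$ such that $\mathbb B(u_0,\varrho)\subset U$ and, on this ball,

$$M(u)\ge\max\{m(u,t_1),m(u,t_3)\}+2r_0.$$

The function $M$ is Lipschitz on the ball. Extend it to a Lipschitz function on $\mathbb R^{p-1}$, and define

$$\psi(u,\sigma)=\sigma-M(u),\qquad N=\Xi^{-1}\big(\mathbb B(u_0,\varrho)\times[t_1,t_3]\big),$$

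$$W_r=\{(u,\sigma):\|u-u_0\|\le\varrho/2,\ -r<\psi(u,\sigma)<0\}.$$

Properties 1 and 2 are immediate. A point of $\varphi(\partial N)$ has $\|u-u_0\|=\varrho$ or $\psi\le-2r_0$. So the compact sets $\varphi(\partial N)$ and $\overline{W_{r_0}}$ are disjoint, which gives property 3.

Finally, if $(u,\sigma)\in W_{r_0}$, then $m(u,t_1)<\sigma<M(u)$. At the first $t\in[t_1,t_3]$ with $m(u,t)=\sigma$ we have $\partial_tm\ge0$. For a regular value the inequality is strict, which gives property 4. ∎

Let $L$ bound the derivative of $\nabla_2G$ on $\mathbb B(\bar x,1)\times(N+\mathbb B(0,1))$. Put $w_i=A_i\bar x+z_i$.

**Lemma A.4 (A cage).** *There are constants $q,C_1>0$ and a number $a\in[1,C_1\sqrt d]$ with the following property. Suppose $0<r\le r_0$ and $(a+L)r\le\delta_0/2$, and let*

$$I=\{i:\|A_i\|\le a,\ w_i\in W_r\}.$$

*With probability at least $1-(3a)^de^{-qrK/8}$, the following hold.*

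1. *For every $x$ with $\|x-\bar x\|=r$, at least $qrK/2$ indices $i\in I$ satisfy $\|h_i(x,y)\|\ge r$ for all $y\in N$.*
2. *For $i\in I$, $x\in\mathbb B(\bar x,r)$ and $y\in\partial N$, we have $\|h_i(x,y)\|\ge\delta_0/2\ge r$.*
3. *There is $\bar y$ with $(\bar x,\bar y)\in\Sigma_{\min}$ and $\bar y_i\in N$ for all $i\in I$.*

*Proof.* Put $b=1+\ell(L+3)$. For a unit vector $v$, the vector $A_iv$ has law $N(0,s^2I_p)$. Hence $q_0=\Pr[\|A_iv-be\|\le1]$ is positive and does not depend on $v$ or $d$.

Set $a=\max\{1,2s\sqrt{pd/q_0}\}$. By Markov's inequality for the squared norms, each of the events $\|A_i\|>a$ and $\|A_i\bar x\|>2s\|\bar x\|\sqrt{p/q_0}$ has probability at most $q_0/4$. Outside the second event, the conditional density of $w_i$ given $A_i$ is bounded below on $W_{r_0}$. So for some $q>0$,

$$\Pr[i\in I,\ \|A_iv-be\|\le1]\ge qr.$$

Take a $(1/a)$-net of the unit sphere with at most $(3a)^d$ points, and apply the Chernoff bound at each of them. With the stated probability, for every unit $v$ at least $qrK/2$ indices $i\in I$ have $\|A_iv-be\|\le2$.

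For such an $i$, let $x=\bar x+rv$ and $y\in N$. Then $h_i(x,y)=\varphi(y)-\omega$, where

$$\omega=w_i+rA_iv-\big(\nabla_2G(x,y)-\varphi(y)\big),\qquad\|\omega-w_i-rbe\|\le(L+2)r.$$

By Lemma A.3,

$$\psi(\omega)\ge-r+rb-\ell(L+2)r=\ell r,\qquad\psi(\varphi(y))\le0.$$

Since $\psi$ is $\ell$-Lipschitz, $\|h_i(x,y)\|\ge r$. This proves part 1.

For part 2, note that $\|h_i(x,y)\|\ge\|\varphi(y)-w_i\|-(a+L)r\ge\delta_0/2$.

For part 3, almost surely every $w_i$ is a regular value of $\varphi$. Use Lemma A.3(4) for $i\in I$, and a global minimizer of $g_i(\bar x,\cdot)$ for $i\notin I$. ∎

**Proof of Theorem 5.2.** For small $k$ and large $C$, the hypotheses of Lemma A.4 hold and its probability is at least (9). On its event, define

$$\mathcal D=\{(x,y):\|x-\bar x\|\le r,\ y_i\in N\ \text{for all }i\in I\}.$$

The set $\Sigma\cap\mathcal D$ is closed, and it is bounded by Assumption 5.1(b). It contains $(\bar x,\bar y)$. By parts 1 and 2 of Lemma A.4, every boundary point of $\mathcal D$ has $\|h_i\|\ge r$ for some $i$, so it is not in $\Sigma$. Hence $\Sigma\cap\mathcal D$ is relatively open in $\Sigma$. A continuous objective attains its minimum on this compact set, and the minimizer is a local minimizer over $\Sigma$.

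In the convex case, the stationary points of $g_i(x,\cdot)$ form a nonempty convex set of isolated points, hence a single point. The solution map is locally bounded and has a closed graph, so it is continuous. ∎

**Proof of Theorem 5.3.** Let $\Lambda=1+L+1/\gamma$. Decrease $k$ and increase $C$ so that

$$\gamma(a+L)^2r^2\le\frac{\delta_0^2}{32\Lambda},\qquad\frac\Delta c<\min\Big\{\frac{qr^3}{4\Lambda},\frac{\delta_0^2}{32\Lambda}\Big\}.\tag{11}$$

By Lemma A.2(3), $\Phi_c$ has a minimizer $(\hat x,\hat y)$ on $\mathcal D$. Comparison with $(\bar x,\bar y)$ gives $\Phi_c(\hat x,\hat y)\le\Delta$. Hence $P(\hat x,\hat y)\le\Delta/c$.

If $\|\hat x-\bar x\|=r$, then Lemmas A.4(1) and A.2(2) give

$$P(\hat x,\hat y)\ge\frac{qr}2\cdot\frac{r^2}{2\Lambda},$$

contrary to (11). So $\|\hat x-\bar x\|<r$.

For $i\in I$, the point $\hat y_i$ minimizes $(f_i+cP_i)(\hat x,\cdot)$ over $N$. On $\partial N$ this function is at least $c\delta_0^2/(8\Lambda)$, by Lemmas A.4(2) and A.2(2). At $\bar y_i$ we have $\|h_i(\hat x,\bar y_i)\|\le(a+L)r$. By Lemma A.2(1) and (11), the value there is at most

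$$\Delta+c\gamma(a+L)^2r^2\le c\delta_0^2/(16\Lambda).$$

Thus $\hat y_i\notin\partial N$. The point $(\hat x,\hat y)$ is interior to $\mathcal D$, so it is a local minimizer of $\Phi_c$ and $\nabla\Phi_c(\hat x,\hat y)=0$.

In the convex case, $h_i(x,\cdot)$ is injective, because its fibers are convex and discrete. If $f_i=F(x)$ and $\nabla\Phi_c=0$, then (5) gives $h_i(x,y_i)=h_i(x,\theta_i)$, so $y_i=\theta_i$. Applying (5) again gives $\nabla_1P_i=0$, and therefore $\nabla F(x)=0$. ∎

**Proof of Theorem 5.5.** Write $\varphi=G'$. We first check that a nonconvex $G$ has a record fold. Take $y_1<y_2$ with $\varphi(y_1)>\varphi(y_2)$. Let $y^\circ$ maximize $\varphi$ on $(-\infty,y_2]$, and let $y^+$ be the first point after $y_2$ at which $\varphi$ returns to $\varphi(y^\circ)$. Both exist by Assumption 5.1(b).

Now let $y^\circ$ be the given record fold. Put $w^\circ=\varphi(y^\circ)$ and $w_i(x)=A_ix+z_i$. Choose $a\in(0,1]$ such that $\gamma aR\le y^+-y^\circ$ and the density of $A_i$ is bounded below on $\mathbb B(0,a)$. Define

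$$I=\{i\le\lceil K/2\rceil:\ \|A_i\|\le a,\ \ w^\circ-ar/4<w_i(x^0)<w^\circ\}.$$

*Followers in $I$ never pass $y^\circ$.* For $y\le y^\circ$ we have $w^\circ-\varphi(y)\le L(y^\circ-y)$. So the preliminary gradient steps preserve $y\le y^\circ$.

Next let $y\le y^\circ$ and $x\in\mathbb B(x^0,R)$. The proximal point $\theta$ satisfies

$$\theta+\gamma\varphi(\theta)=y+\gamma w_i(x)\le y^\circ+\gamma w^\circ+\gamma aR\le y^++\gamma\varphi(y^+).$$

The map $\theta\mapsto\theta+\gamma\varphi(\theta)$ is strictly increasing. Hence $\theta\le y^+$ and $\varphi(\theta)\le w^\circ$. By (5),

$$-\nabla_2P_i(x,y)=\varphi(\theta)-\varphi(y)\le L(y^\circ-y).$$

The hypotheses on $f_i$ give $-\nabla_2f_i(x,y)\le L(y^\circ-y)$ as well. So (10) increases $y$ by at most $2\beta_tL(y^\circ-y)\le y^\circ-y$. By induction, $y_i^t\le y^\circ$ for all $t$.

*Every direction is blocked.* For each unit $v$, we have $\Pr[i\in I,\ A_iv\ge3a/4]\ge qr$ when $i\le\lceil K/2\rceil$. Here $q>0$ is independent of $v,r,K$. Apply the Chernoff bound on a $(1/4)$-net with at most $9^d$ points. With probability at least $1-9^de^{-qrK/16}$, every unit $v$ has at least $qrK/4$ indices $i\in I$ with $A_iv\ge a/2$.

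If $\|x^t-x^0\|\ge r$, apply this to the direction of $x^t-x^0$. Each of these indices has $w_i(x^t)\ge w^\circ+ar/4$ and $\varphi(y_i^t)\le w^\circ$. Thus $|h_i(x^t,y_i^t)|\ge ar/4$, and Lemma A.2(2) yields

$$P(x^t,y^t)\ge\frac{qr}4\cdot\frac{(ar/4)^2}{2\Lambda}.\qquad∎$$

## A.2. The Replay Method

We drop the subscript $\xi$ when one task is fixed. The following consequence of Assumption 5.6 is used throughout. If $\|h\|\le1/2$ at a point, then $\|h\|\le1$ on the ball of radius $1/2$ about it, because $h$ is $1$-Lipschitz along a segment until its norm reaches $1$. All the derivative bounds therefore hold on that ball.

**Lemma A.5.** *Each step of Algorithm 1 decreases $g$ by at least $\alpha^4/8$.*

*Proof.* A gradient step has size $\eta=1/(2+2\|h\|)$ and length below $1/2$. By Grönwall's inequality, $\|H\|\le e^{1/2}(1+\|h\|)\le1/\eta$ along the step, with $h$ evaluated at its start. The decrease is at least

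$$\frac{\eta\|h\|^2}2=\frac{\|h\|^2}{4(1+\|h\|)}\ge\frac{\alpha^4}8.$$

By Taylor's formula, a curvature step decreases $g$ by at least $\alpha^3/2-\alpha^3/6\ge\alpha^4/8$. ∎

**Lemma A.6.** *Suppose $\|h(x,y)\|\le\alpha^2$ and $\|v\|\le\alpha$. Let $y'=\mathrm{Solve}(x+v,y)$ and $\lambda=\lambda(x,y)$. Then*

$$f(x+v,y')-f(x,y)\le\langle D(x,y),v\rangle+\begin{cases}27\alpha^2/\lambda^3,&\lambda\ge\mu,\\ \alpha+\tau,&\lambda<\mu.\end{cases}$$

*Proof.* We have $\lambda\le1$ and $\|h(x+v,y)\|\le2\alpha$.

Suppose first that $\lambda<\mu$, so that $D=0$. Moving $x$ increases $f$ by at most $\alpha$. The solver does not increase $g$, so it increases $f$ by at most $\tau$.

Now suppose that $\lambda\ge\mu=4\sqrt\alpha$. Then $\alpha+4\alpha/\lambda\le\lambda/2$, so

$$\tfrac\lambda2I\preceq H(x+v,\cdot)\preceq I\quad\text{on }\mathbb B(y,4\alpha/\lambda).$$

Let $y_j$, $h_j$ and $\eta_j\le1/2$ be the iterates, gradients and step sizes of the solver. We claim that

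$$\|y_j-y\|\le\frac2\lambda\big(\|h_0\|-\|h_j\|\big).$$

This holds for $j=0$. If it holds for $j$, then $y_j$ is in the ball, so no curvature step is taken. The next gradient step stays in the ball, since $\eta_j\|h_j\|\le2\|h_j\|/\lambda$. Hence $\|h_{j+1}\|\le(1-\eta_j\lambda/2)\|h_j\|$. Equivalently, $\eta_j\|h_j\|\le\frac2\lambda(\|h_j\|-\|h_{j+1}\|)$, which proves the claim for $j+1$.

The total displacement $\delta=(v,y'-y)$ therefore has norm at most $5\alpha/\lambda$. Since $\|h\|\le\alpha^2$ at both ends, Taylor's formula at $(x,y)$ gives

$$\|(\nabla^2_{12}g)^{\mathsf T}v+H(y'-y)\|\le2\alpha^2+\tfrac12\|\delta\|^2\le14.5\,\alpha^2/\lambda^2.$$

Now use $\|H^{-1}\|\le1/\lambda$ and $\|\nabla_2f\|\le1$ in Taylor's formula for $f$:

$$f(x+v,y')-f(x,y)\le\langle D,v\rangle+14.5\frac{\alpha^2}{\lambda^3}+\frac{\|\delta\|^2}2\le\langle D,v\rangle+27\frac{\alpha^2}{\lambda^3}.\qquad∎$$

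**Proof of Theorem 5.8.** Fix the leader's path, let $\xi$ be a new task, and write $\lambda=\lambda_\xi(x^t,y_\xi^t)\in[-\alpha,1]$. The stopping rule gives $\|h_\xi\|\le\alpha^2\le\mu^2$. So Assumption 5.7 implies

$$\Pr[\lambda\le u]\le\nu u^2\qquad(\mu\le u\le1).$$

In particular, $\Pr[\lambda<\mu]\le16\nu\alpha\le\epsilon^2$. From $\lambda^{-j}=1+j\int_\lambda^1u^{-j-1}du$ we obtain

$$\mathbb E[\lambda^{-3};\lambda\ge\mu]\le3\nu/\mu,\qquad\mathbb E[\lambda^{-2};\lambda\ge\mu]\le1+2\nu\log(1/\mu).$$

Since $\|D_\xi\|\le2/\lambda$ when $\lambda\ge\mu$, it follows that $\mathbb E_\xi\|D_\xi\|^2\le8\nu\log(1/\alpha)$.

The batch at time $t$ is independent of $x^0,\dots,x^t$, and replay computes exactly the responses (7). Hence $\hat D_t$ is conditionally unbiased for $\bar D_t$, and

$$\mathbb E\|\hat D_t-\bar D_t\|\le\sqrt{8\nu\log(1/\alpha)/B}\le\epsilon/6.\tag{12}$$

Put $F_t=\mathbb E_\xi f_\xi(x^t,y_\xi^t)\ge0$ and $v_t=x^{t+1}-x^t$. Averaging Lemma A.6 over $\xi$ gives

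$$F_{t+1}-F_t\le\langle\bar D_t,v_t\rangle+\frac{81\nu\alpha^2}\mu+16\nu\alpha(\alpha+\tau)\le\langle\bar D_t,v_t\rangle+23\nu\alpha^{3/2}+16\nu\alpha\tau.$$

The normalized step satisfies

$$\langle\bar D_t,v_t\rangle\le-\alpha\|\hat D_t\|+\alpha\|\hat D_t-\bar D_t\|\le-\alpha\|\bar D_t\|+2\alpha\|\hat D_t-\bar D_t\|.$$

Sum over $t$, take expectations, and use (12):

$$\frac1T\sum_{t<T}\mathbb E\|\bar D_t\|\le\frac\Delta{\alpha T}+\frac\epsilon3+23\nu\sqrt\alpha+16\nu\tau\le\epsilon+16\nu\tau.$$

The algorithm draws $BT$ tasks and makes $BT(T+1)/2$ calls to Algorithm 1. Lemma A.5 bounds the length of each call. ∎

**Proof of Theorem 5.9.** Let $\chi(u)=u+2\sin u$. Its derivative is positive exactly on $(-2\pi/3,2\pi/3)$ modulo $2\pi$. Fix a smooth $2\pi$-periodic function $\omega:\mathbb R\to[0,1]$ with $\omega'\ge\omega_0>0$ on that interval.

For $\sigma\in(0,1]$, let $z$ be uniform on $[0,2\pi\sigma^2]$. With $u=y/\sigma$, define

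$$g_z(x,y)=\tfrac14\Big[\sigma^3\big(\tfrac12u^2-2\cos u\big)-(x+z)y\Big],\qquad f_z(x,y)=\tau_0\,\omega(u).$$

Then

$$h=\tfrac14\big(\sigma^2\chi(u)-x-z\big),\qquad\lambda=\tfrac14\sigma\chi'(u).$$

The first two derivatives of $h$ have norm at most $1$. The same holds for $f_z$ if $\tau_0/\sigma^2$ is below an absolute constant. Assumption 5.6 then holds. Also $\tau\le\tau_0$, because $0\le f_z\le\tau_0$.

To verify Assumption 5.7, suppose $|\lambda|\le t$ and $|h|\le t^2$. The periodic function $\chi'$ has only simple zeros, so $u$ is within $O(t/\sigma)$ of a zero $u_*$. Hence $|\chi(u)-\chi(u_*)|=O(t^2/\sigma^2)$, and $x+z$ is within $O(t^2)$ of $\sigma^2\chi(u_*)$.

These values form two arithmetic progressions with step $2\pi\sigma^2$. The probability is therefore at most $C_0t^2/\sigma^2$, for an absolute constant $C_0\ge1$. Choose $\sigma^2=C_0/\nu$. This is at most $1$ when $\nu\ge C_0$, and the condition on $\tau_0/\sigma^2$ follows from $\tau_0\le k/\nu$ for small $k$.

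For any admissible choice of responses, $\Pr[\lambda<\mu]\le\nu\mu^2\le1/4$. Whenever $\lambda\ge\mu$, we have $0<\chi'(u)\le3$ and $\omega'(u)\ge\omega_0$. Hence

$$D_z=\frac{\tau_0\,\omega'(u)}{\sigma^2\chi'(u)}\ge\frac{\omega_0}{3C_0}\,\nu\tau_0.$$

Otherwise $D_z=0$. Taking the expectation proves the theorem. ∎
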